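\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\w}[1]{\mathbf{w}^{(#1)}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mX}{\mathbf{X}}
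\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Finding All Well-Connected Clusters of an\\ Arbitrary Graph in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic task in network analysis is to locate clusters, i.e., node sets that are well connected internally and have a small boundary. The task is hardest when a cluster is small and nothing is known about the rest of the graph. Semidefinite programming then succeeds, in polynomial time, once the algebraic connectivity of the cluster exceeds its boundary per node by a constant factor. The guarantees for fast PageRank methods require a logarithmic factor. We show that a constant factor suffices in nearly linear time. Our algorithm needs no seeds or parameters, and one run lists an approximation of every such cluster. The number of misclassified nodes has the optimal order, and the boundary is preserved up to a constant factor. The analysis rests on a cluster-wise comparison argument for generalized total variation minimization. As applications, we obtain nearly linear time algorithms for small-set expansion with a planted expander and for unique games on expanders with any alphabet size.
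\end{abstract}

\begin{IEEEkeywords}
graph clustering, total variation, small-set expansion, convex optimization, nearly linear time algorithms
\end{IEEEkeywords}

\section{Introduction}

Large networks rarely split into a few clean communities. More often they contain some tightly knit groups, of very different sizes, within a bulk that has no useful structure. The quality of such a group $\cC$ can be measured by the ratio
\[
\varepsilon(\cC)=\frac{|\partial\cC|}{\lambda_2(\cC)\,|\cC|},
\]
or by its degree-normalized version. Here, $|\partial\cC|$ is the weight of the edges leaving $\cC$, and $\lambda_2(\cC)$ is the algebraic connectivity of the subgraph induced by $\cC$. We ask how small $\varepsilon(\cC)$ must be for $\cC$ to be found quickly, whatever the rest of the graph looks like.

Makarychev, Makarychev and Vijayaraghavan \cite{MMV12} studied this setting as the planted spectral expander model. If $\varepsilon(\cC)$ is below a constant, they find a set of comparable size and boundary in polynomial time by solving a semidefinite program (SDP). The local methods of Zhu, Lattanzi and Mirrokni \cite{ZLM13} and of Orecchia and Zhu \cite{OZ14} are much faster. However, they start from a good seed node and require $\varepsilon(\cC)=O(1/\log\vol(\cC))$, so that a random walk mixes in $\cC$ before it escapes. A recent sublinear algorithm for regular graphs also tolerates an arbitrary remainder \cite{Noise26}. It spends about $\sqrt{|\cC|}$ time on each queried pair of nodes.

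Other results assume more about the graph as a whole. The nearly linear time algorithm of \cite{PSZ17} needs a partition of all nodes into $k$ clusters and an eigenvalue gap that is polynomial in $k$. A constant gap suffices in polynomial time \cite{Sinop16}. The nearly linear time algorithm of \cite{SZZ26} finds $k$ disjoint clusters under a gap between the $k$-way and $(k+1)$-way expansion of the entire graph. An arbitrary remainder destroys all of these gaps. Fast algorithms are also known for balanced cuts \cite{OSV12,CDM24}. To our knowledge, it has been open whether the constant-ratio guarantee of \cite{MMV12} can be attained in nearly linear time for small sets. Generic fast SDP solvers \cite{AK16,Steurer10} do not settle this. Their error is measured on the global objective, and a small cluster can disappear entirely in that error.

Our starting point is Jung's analysis of generalized total variation minimization (GTVMin) in federated learning \cite{Jung24}. It compares a solution with a copy that has been made constant on one cluster. This bounds the variability of the solution on that cluster in terms of $\lambda_2(\cC)$, $|\partial\cC|$, the local losses in $\cC$ and a norm bound $R$ for the remaining nodes. The argument allows any non-negative local losses and applies to all clusters at once, even overlapping ones. A related replacement step, with a fresh orthogonal unit vector, is used for exact SDP solutions in \cite{MMV12}, and we borrow that choice of constant. We observe that the comparison only needs optimality conditions that hold \emph{at every node} up to a \emph{constant} tolerance. Such conditions can be met in nearly linear time.

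{\bf Contribution.} We give a nearly linear time algorithm that lists an approximation $\cT$ of every cluster $\cC$ with $\varepsilon(\cC)$ below an absolute constant. It satisfies $|\cT\triangle\cC|=O(\varepsilon(\cC))|\cC|$ and $|\partial\cT|=O(|\partial\cC|)$. The running time does not depend on the number, sizes or connectivities of the clusters. As a consequence, the guarantee of \cite{MM10} for unique games on expanders can be achieved in time nearly linear in the input size.

{\bf Outline.} Section \ref{sec_problem} defines the clusters that we look for and the GTVMin instance that reveals them. Section \ref{sec_main} states the main result and its consequences. Sections \ref{sec_proof} and \ref{sec_proof_ug} contain the proofs.

\section{Problem Formulation}
\label{sec_problem}

Section \ref{sec_graph} fixes the notation for graphs and running times. Section \ref{sec_clusters} states our only assumption, which concerns a single cluster. Section \ref{sec_gtvmin} introduces the optimization problem behind the algorithm.

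\subsection{Similarity Graph}
\label{sec_graph}

The input is an undirected graph $\cG=(\cV,\cE)$ with $n$ nodes and $m$ edges. It carries edge weights $A_{i,j}$ and node weights $\mu_i$, all of which are positive integers bounded by a polynomial in $n$. We write $d_i=\sum_j A_{i,j}$ for the degrees, $\mL$ for the Laplacian matrix and $\mD=\diag(\mu_1,\ldots,\mu_n)$.

For $\cM\subseteq\cV$, let $\mu(\cM)=\sum_{i\in\cM}\mu_i$ and $\vol(\cM)=\sum_{i\in\cM}d_i$. The total weight of the edges between disjoint sets $\cM,\cM'$ is $A(\cM,\cM')$, and $|\partial\cM|=A(\cM,\cV\setminus\cM)$. We put $N=\mu(\cV)+\vol(\cV)=n^{O(1)}$.

Running times count arithmetic operations, and $\tO(\cdot)$ hides powers of $\log n$. ``With high probability'' (w.h.p.) means with probability $1-n^{-p}$ for any desired constant $p$. Vector norms are Euclidean.

\subsection{Well-Connected Clusters}
\label{sec_clusters}

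Suppose that each node $i$ carries a vector $\w{i}$ from a common Euclidean space. The total variation and the average of these vectors on a non-empty set $\cC$ are
\[
\TV_{\cC}(\vw)=\sum_{\{i,j\}\in\cE,\; i,j\in\cC}A_{i,j}\norm{\w{i}-\w{j}}^2,
\qquad
\overline{\vw}^{(\cC)}=\frac{1}{\mu(\cC)}\sum_{i\in\cC}\mu_i\w{i}.
\]
We call $\cC$ a \emph{$(\lambda,b)$-cluster} if it satisfies the following assumption.

\begin{assumption}
\label{asspt}
We have $N^{-2}\le\lambda\le N$ and $|\partial\cC|\le b$. Moreover, for all vectors with $\norm{\w{i}}\le 1$,
\begin{equation}
\label{equ_poincare}
\lambda\sum_{i\in\cC}\mu_i\norm{\w{i}-\overline{\vw}^{(\cC)}}^2\le\TV_{\cC}(\vw)+b .
\end{equation}
\end{assumption}

Nothing is required of the graph on $\cV\setminus\cC$. The additive term in \eqref{equ_poincare} also admits expanders from which some edges have been deleted. Inserting the indicator of a set into \eqref{equ_poincare} gives
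\begin{equation}
\label{equ_iso}
(\lambda/4)\,\mu(\cM)\le A(\cM,\cC\setminus\cM)+b
\quad\text{for all }\cM\subseteq\cC\text{ with }\mu(\cC\setminus\cM)\ge\mu(\cC)/4 .
\end{equation}

{\bf Example.} Let $\cC$ induce a connected subgraph with at least two nodes. For $\mu_i=1$, it is a $(\lambda_2(\cC),|\partial\cC|)$-cluster, where $\lambda_2(\cC)$ is the second smallest Laplacian eigenvalue of that subgraph. It remains one if further edges are inserted inside $\cC$.

For $\mu_i=d_i$, it is a $(\lambda,8|\partial\cC|)$-cluster, where $\lambda\le2$ is the second smallest eigenvalue of the normalized Laplacian of the subgraph. To see this, replace $\overline{\vw}^{(\cC)}$ in \eqref{equ_poincare} by the average with respect to the internal degrees, which can only increase the left side. The internal degrees then contribute at most $\TV_\cC(\vw)$, and the boundary edges at most $4\lambda|\partial\cC|$.

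\subsection{Generalized Total Variation Minimization}
\label{sec_gtvmin}

We want vectors that are almost constant on each cluster and almost orthogonal to the vectors outside it. Given a size scale $s\ge1$, we associate with $\vw$ the positive semidefinite (psd) matrix $\mX$ with entries
\begin{equation}
\label{equ_gram}
X_{i,j}=\sqrt{\mu_i\mu_j}\,\ip{\w{i}}{\w{j}}/s .
\end{equation}
For $\alpha>0$, consider the objective
\begin{equation}
\label{equ_gtvmin}
\sum_{i\in\cV}\mu_i\big|\norm{\w{i}}^2-1\big|+\alpha\TV_{\cV}(\vw)+s\tr h(\mX).
\end{equation}
The first two terms form a GTVMin instance whose local losses favour unit vectors. In the third term, $h(t)$ is close to $t^2/2$, so this term penalizes squared inner products.

To define $h$, fix $\delta=2^{-32}$ and $\beta=\lceil\delta^{-1}\log(2sn/\delta)\rceil$, and let
\[
f(x)=\beta^{-1}\log(1+e^{-\beta x}),\qquad F(x)=\int_x^\infty f(u)\,du,\qquad h(t)=\sup_{x\in\mathbb{R}}\big(-xt-F(x)\big)\quad(t\ge0).
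\]
The function $F$ is convex. The function $h$ is continuous, with $h(0)=0$, $h'(t)=\beta^{-1}\log(e^{\beta t}-1)\le t$ and $h''(t)\ge1$ for $t>0$. Both $f(x)$ and $F(x)$ are at most $e^{-\beta x}$. Taking $x=\delta$ in the supremum, we obtain
\begin{equation}
\label{equ_h}
-\delta t-\frac{\delta}{2sn}\le h(t)\le\frac{t^2}{2},\qquad\text{and also}\qquad s f(1/2)\le\delta .
\end{equation}

We never minimize \eqref{equ_gtvmin} exactly. Instead, we write it as the maximum over $\vy\in[-1,1]^n$ of
\[
J_{\vy}(\vw)=\sum_{i\in\cV}\mu_iy_i\big(\norm{\w{i}}^2-1\big)+\alpha\TV_{\cV}(\vw)+s\tr h(\mX)
=s\tr\big(\mH\mX+h(\mX)\big)-\sum_{i\in\cV}\mu_iy_i,
\]
where $\mH=\mH(\vy)=\alpha\mD^{-1/2}\mL\mD^{-1/2}+\diag(\vy)$. For fixed $\vy$, a minimizer is explicit. If $\mX$ has eigenvalues $t_a$ and orthonormal eigenvectors $\vv_a$, the definition of $h$ and Jensen's inequality give
\[
\tr\big(\mH\mX+h(\mX)\big)=\sum_a\big(t_a\vv_a^T\mH\vv_a+h(t_a)\big)\ge-\sum_aF(\vv_a^T\mH\vv_a)\ge-\tr F(\mH).
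\]
Equality holds for $\mX=f(\mH)$. Hence $J_\vy$ is minimized, among vectors of any dimension, by
\begin{equation}
\label{equ_solution}
\w{i}=\sqrt{s/\mu_i}\;f(\mH)^{1/2}\mathbf{e}_i,\qquad i\in\cV .
\end{equation}
We write $x_i=x_i(\vy)=\norm{\w{i}}^2$ for the squared norms of these vectors. We call $\vy$ \emph{balanced} if every node satisfies
\begin{equation}
\label{equ_balanced}
x_i>1+\delta\ \Rightarrow\ y_i=1\qquad\text{and}\qquad x_i<1-\delta\ \Rightarrow\ y_i=-1 .
\end{equation}
These are the node-wise optimality conditions for \eqref{equ_gtvmin}, relaxed by the tolerance $\delta$.

\section{Main Result}
\label{sec_main}

Different clusters can overlap or be nested, and there can be exponentially many of them. Nevertheless, a short list approximates all of them and can be computed quickly.

\begin{theorem}
\label{thm_main}
There are absolute constants $c,K>0$, with $Kc\le1/2$, and a randomized algorithm with the following property. Given $\cG$ and its weights, it runs in time $\tO(m+n)$ and returns $O(\log^2n)$ families, each consisting of pairwise disjoint subsets of $\cV$. W.h.p., simultaneously for all $(\lambda,b)$-clusters $\cC$ with
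\begin{equation}
\label{equ_gap}
b\le c\,\lambda\,\mu(\cC),
\end{equation}
one of the returned sets $\cT$ satisfies
\begin{equation}
\label{equ_guarantee}
\mu(\cT\triangle\cC)\le Kb/\lambda\qquad\text{and}\qquad|\partial\cT|\le Kb .
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec_proof}.
\end{proof}

For $\mu_i=1$, condition \eqref{equ_gap} holds whenever $\varepsilon(\cC)\le c$. For $\mu_i=d_i$, it holds whenever the spectral gap of the induced subgraph exceeds the conductance of $\cC$ by a constant factor, in place of the factor $\log\vol(\cC)$ in \cite{ZLM13,OZ14}.

Theorem \ref{thm_main} solves small-set expansion with a planted expander in nearly linear time. Given a target size $u$, return the listed set of smallest boundary among those with $u/2\le\mu(\cT)\le3u$. If some $(\lambda,b)$-cluster with $u\le\mu(\cC)\le2u$ satisfies \eqref{equ_gap}, then the returned set has boundary at most $Kb$.

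The order $b/\lambda$ in \eqref{equ_guarantee} cannot be improved. Take the complete graph with unit weights and an integer $1\le t\le cn/2$. Every set $\cC$ of $n-t$ nodes is a cluster that satisfies \eqref{equ_gap}, with $\lambda=n-t$ and $b/\lambda=t$. The inequality $|\cT\triangle\cC|<t/2$ requires that $\cV\setminus\cT$ has fewer than $3t/2$ nodes and contains more than half of $\cV\setminus\cC$. For a fixed $\cT$ and a uniformly random $\cC$, this has probability at most $2^t(3t/(2n))^{t/2}\le\sqrt{6/n}$. A disjoint family contains at most one set this large. Error below $t/2$ for all clusters would therefore need $\sqrt{n/6}$ families.

We stress three limitations. The list can also contain sets that are not clusters. The algorithm reads the whole graph, so it is not local in the sense of \cite{ZLM13}. Finally, we have not optimized the constants or the power of $\log n$, and both are large.

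An application with an arbitrary remainder arises from unique games. A unique game on $\cG$ with $k$ labels assigns to each edge a permutation $\pi_{i,j}=\pi_{j,i}^{-1}$ of $\{1,\ldots,k\}$, so that it has size $\Theta(mk)$. A labelling $\kappa$ violates the edge $\{i,j\}$ if $\pi_{i,j}(\kappa_i)\neq\kappa_j$.

\begin{corollary}
\label{cor_ug}
Let $\cG$ be connected, with normalized spectral gap $\lambda$ and conductance $\phi=\min|\partial\cB|/\vol(\cB)$, the minimum being over $0<\vol(\cB)\le\vol(\cV)/2$. Suppose that a unique game on $\cG$ has a labelling that violates a fraction $\epsilon\le c\lambda/2$ of the edge weight. Then a labelling that violates a fraction $O(\epsilon/\phi)$ can be found w.h.p.\ in time $mk\log^{O(1)}(nk)$.
\end{corollary}
\begin{proof}
See Section \ref{sec_proof_ug}.
\end{proof}

The bound $O(\epsilon/\phi)$ was obtained in polynomial time in \cite{MM10}, improving on \cite{AKKSTV08}. The fast solver of \cite{Steurer10} has an overhead that is polynomial in the alphabet size and the inverse accuracy. The time in Corollary \ref{cor_ug} is nearly linear in the input size for all admissible $k$, $\epsilon$ and $\lambda$.

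\section{Proof of Theorem \ref{thm_main}}
\label{sec_proof}

The algorithm produces one family for each pair of powers of two $\lambda\in[N^{-2}/2,N]$ and $s\in[1/\delta,2N/\delta]$, using $\alpha=1/\lambda$. There are $O(\log^2n)$ such pairs, and $\beta=O(\log n)$ for each of them. We take $c=\delta^2/2$. Inequality \eqref{equ_poincare} remains true if $\lambda$ is rounded down to a power of two. It therefore suffices to fix one pair $(\lambda,s)$ and to treat all $\cC$ that satisfy $|\partial\cC|\le b$, \eqref{equ_poincare} and
\begin{equation}
\label{equ_scale}
b/\lambda\le\delta^2\mu(\cC),\qquad\mu(\cC)/\delta\le s\le2\mu(\cC)/\delta .
\end{equation}
Section \ref{sec_compare} shows that a balanced $\vy$ exposes all these clusters. Section \ref{sec_solver} computes such a $\vy$, and Section \ref{sec_round} turns the vectors \eqref{equ_solution} into sets.

We use two published algorithms.
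\begin{itemize}
\item \emph{Linear systems} \cite{ST14}. Consider a positive definite, symmetric, diagonally dominant system with $O(m+n)$ non-zero entries and condition number $n^{O(1)}$. It can be solved to relative error $\epsilon$ w.h.p.\ in time $\tO((m+n)\log(1/\epsilon))$.
\item \emph{Fair cuts} \cite{LNPS23,LL24}. A cut between a source and a sink in an undirected network is \emph{$2$-fair} if some feasible flow uses every cut edge, in the direction of the sink side, to at least half of its capacity. For polynomially bounded integer capacities, such a cut can be found w.h.p.\ in nearly linear time.
\end{itemize}
Let $\cM$ be a set of non-terminal nodes on one side of a $2$-fair cut. Flow conservation in $\cM$ gives
\begin{equation}
\label{equ_fair}
\text{capacity}(\cM,\text{ other side})\le2\cdot\text{capacity}(\cM,\text{ rest of its own side}).
\end{equation}

\subsection{Cluster-Wise Comparison}
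\label{sec_compare}

The bound in \cite{Jung24} assumes a norm bound $R$ outside the cluster. In our instance, a maximum principle provides one.

\begin{lemma}
\label{lem_norm}
If $\vy$ is balanced, then $x_i\le2$ for all $i\in\cV$.
\end{lemma}
\begin{proof}
Expand the vectors \eqref{equ_solution} in an orthonormal eigenbasis of $\mH$, with eigenvalues $E_a$. The eigenvalue equation shows that their coordinates satisfy
\[
\big(\alpha d_i+\mu_i(y_i-E_a)\big)\,w^{(i)}_a=\alpha\sum_jA_{i,j}\,w^{(j)}_a .
\]
Let $\mathbf{u}^{(i)}$ consist of the coordinates of $\w{i}$ with $E_a\le1/2$. If $y_i=1$, then
\[
(\alpha d_i+\mu_i/2)\norm{\mathbf{u}^{(i)}}\le\alpha\Big\Vert\sum_jA_{i,j}\mathbf{u}^{(j)}\Big\Vert\le\alpha d_i\max_j\norm{\mathbf{u}^{(j)}} .
\]
A non-zero maximum of $\norm{\mathbf{u}^{(i)}}^2$ is thus attained at a node with $y_i<1$. By \eqref{equ_balanced}, it is at most $1+\delta$. The remaining coordinates contribute at most $sf(1/2)\le\delta$ to each $x_i$.
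\end{proof}

\begin{lemma}
\label{lem_compare}
Let $\vy$ be balanced and let $\cC$ be as above. Then the vectors \eqref{equ_solution} satisfy
\begin{align}
\sum_{i\in\cC}\mu_i\Big(\norm{\w{i}-\overline{\vw}^{(\cC)}}^2+|x_i-1|\Big)&\le6\delta\mu(\cC),\label{equ_inside}\\
\sum_{i\in\cC}\sum_{j\notin\cC}\mu_i\mu_j\ip{\w{i}}{\w{j}}^2&\le4sb/\lambda .\label{equ_outside}
\end{align}
\end{lemma}
\begin{proof}
We compare $\vw$ with two competitors that agree with it outside $\cC$.

The first competitor $\vw'$ moves the vectors of $\cC$ isometrically into new, orthogonal dimensions. The local losses do not change. By Lemma \ref{lem_norm}, the total variation changes by $2\sum_{i\in\cC,j\notin\cC}A_{i,j}\ip{\w{i}}{\w{j}}\le4b$. The matrix \eqref{equ_gram} becomes the block-diagonal matrix $\mX'=(\mX+\mathbf{U}\mX\mathbf{U})/2$, where $\mathbf{U}$ is diagonal with entries $1$ on $\cC$ and $-1$ elsewhere. Since $h(t)-t^2/2$ is convex, its trace is a convex and orthogonally invariant function of psd matrices. Therefore
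\[
\tr h(\mX)-\tr h(\mX')\ge\tfrac12\big(\tr\mX^2-\tr\mX'^2\big)=\sum_{i\in\cC,\,j\notin\cC}X_{i,j}^2 .
\]
Together with the minimality of $\vw$, this yields
\begin{equation}
\label{equ_pinch}
0\le J_\vy(\vw')-J_\vy(\vw)\le4\alpha b-s\sum_{i\in\cC,\,j\notin\cC}X_{i,j}^2,
\end{equation}
which proves \eqref{equ_outside}.

The second competitor $\vw''$ is constant on $\cC$, equal to a unit vector in a new dimension. From $J_\vy(\vw)\le J_\vy(\vw'')$ and \eqref{equ_pinch} we get $J_\vy(\vw')-J_\vy(\vw'')\le4\alpha b$. Everything outside $\cC$ cancels in this difference. With $\mX_{\cC}$ denoting the block of $\mX$ on $\cC$, we are left with
\[
\alpha\TV_\cC(\vw)+\sum_{i\in\cC}\mu_iy_i(x_i-1)+\alpha\sum_{i\in\cC,\,j\notin\cC}A_{i,j}(x_i-1)+s\tr h(\mX_\cC)-s\,h\big(\mu(\cC)/s\big)\le4\alpha b .
\]
By \eqref{equ_balanced}, we have $y_i(x_i-1)\ge|x_i-1|-2\delta$. The third term is at least $-\alpha b$. By \eqref{equ_h} and Lemma \ref{lem_norm}, the fourth term is at least $-2\delta\mu(\cC)-\delta/2\ge-\frac52\delta\mu(\cC)$. By \eqref{equ_h} and \eqref{equ_scale}, we have $s\,h(\mu(\cC)/s)\le\frac12\delta\mu(\cC)$. Consequently,
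\[
\alpha\TV_\cC(\vw)+\sum_{i\in\cC}\mu_i|x_i-1|\le5\delta\mu(\cC)+5\alpha b .
\]
Applying \eqref{equ_poincare} to $\vw/\sqrt2$ gives $\sum_{i\in\cC}\mu_i\norm{\w{i}-\overline{\vw}^{(\cC)}}^2\le\alpha\TV_\cC(\vw)+2\alpha b$. Since $7\alpha b\le\delta\mu(\cC)$, we obtain \eqref{equ_inside}.
\end{proof}

\subsection{Computing a Balanced Vector}
\label{sec_solver}

The vectors \eqref{equ_solution} have $n^2$ entries in total, so we only compute projections of them. As for the matrix exponential in \cite{OSV12}, we use a polynomial in a resolvent.

\begin{lemma}
\label{lem_apply}
Given $\vy\in[-1,1]^n$, $\vv\in\mathbb{R}^n$ and a constant $p$, all inner products $\ip{\vv}{\w{i}}$ can be computed to within $n^{-p}\norm{\vv}$, w.h.p.\ in time $\tO(m+n)$.
\end{lemma}
\begin{proof}
By \eqref{equ_solution}, it suffices to approximate $f(\mH)^{1/2}\vv=g(\mB)\vv$, where $\mB=(\mH+2\mI)^{-1}$ and $g(z)=f(1/z-2)^{1/2}$. The spectrum of $\mB$ lies in $(0,1]$. A product with $\mB$ amounts to solving a diagonally dominant system with matrix $\alpha\mL+\mD(\diag(\vy)+2\mI)$.

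For complex $x$ with $|\operatorname{Im}x|\le1/\beta$, the number $u=e^{-\beta x}$ has argument in $[-1,1]$. Hence $\log(1+u)$ has positive real part, and its modulus is at most $\min\{|u|,\,1+\log(1+|u|)\}$. So $f^{1/2}$ is analytic on this strip, and $|f(x)^{1/2}|\le2e^{-\operatorname{Re}x}$ for $\operatorname{Re}x\ge-2$.

If $z\in(0,1]$ and $|\zeta-z|\le z^2/(2\beta)$, then $|1/\zeta-1/z|\le1/\beta$ and thus $|g(\zeta)|\le2e^{3-1/z}$. Cauchy's estimate gives, for every $\ell\ge1$,
\[
|g^{(\ell)}(z)|\le2e^3\,\ell!\,(2\beta)^\ell z^{-2\ell}e^{-1/z}\le41\,(8\beta\ell^3)^\ell .
\]
In particular, $g$ extends smoothly to $[0,1]$. Jackson's theorem \cite{Cheney} provides, for $q\ge2\ell$, a polynomial of degree at most $q$ within $(\pi/q)^\ell\max|g^{(\ell)}|$ of $g$ on $[0,1]$. For $q=\lceil16\pi\beta\ell^3\rceil$, the error is at most $41\cdot2^{-\ell}$. Chebyshev interpolation attains this up to a factor $O(\log q)$. Thus $\ell=O(\log n)$ and $q=O(\log^4n)$ suffice.

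The polynomial is bounded by a constant on $[0,1]$, so its coefficients are $e^{O(q)}$. Horner's rule therefore needs $q$ linear solves with accuracy $e^{-O(q)}n^{-O(1)}$, and each takes time $\tO(m+n)$.
\end{proof}

Let $1/\eta$ be polylogarithmic in $n$. We average the squared projections on $O(\eta^{-2}\log n)$ fresh standard Gaussian vectors. By chi-square concentration, this gives, in time $\tO(m+n)$ and w.h.p., estimates with
\begin{equation}
\label{equ_estimate}
|\hat x_i-x_i|\le\eta\max\{1,x_i\}\qquad\text{for all }i\in\cV .
\end{equation}
We use them to decrease the convex function
\[
\Phi(\vy)=-\min_\vw J_\vy(\vw)=s\tr F(\mH(\vy))+\sum_i\mu_iy_i,\qquad\frac{\partial\Phi}{\partial y_i}=\mu_i(1-x_i).
\]
The next bound lets all nodes move at the same time. The Golden--Thompson inequality plays a similar role for entropically regularized SDPs in \cite{Lindsey23}.

\begin{lemma}
\label{lem_major}
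For all $\vy,\boldsymbol{\Delta}\in\mathbb{R}^n$,
\[
\Phi(\vy+\boldsymbol{\Delta})-\Phi(\vy)\le\sum_i\mu_i\Big(\Delta_i+x_i(\vy)\,\frac{e^{-\beta\Delta_i}-1}{\beta}\Big).
\]
\end{lemma}
\begin{proof}
The Golden--Thompson inequality \cite{Bhatia} states that $\tr e^{\mP+\mQ}\le\tr(e^\mP e^\mQ)$ for symmetric $\mP,\mQ$. For any square matrix $\mathbf{R}$, the number $\det(\mI+\mathbf{R})$ is the sum of the traces of all exterior powers of $\mathbf{R}$. Applying the inequality on each exterior power therefore gives
\[
\det(\mI+e^{\mP+\mQ})\le\det(\mI+e^\mP e^\mQ)=\det(\mI+e^\mP)\det\big(\mI+\mathbf{S}(e^\mQ-\mI)\big),\qquad\mathbf{S}=(\mI+e^\mP)^{-1}e^\mP .
\]
The matrix $\mathbf{S}(e^\mQ-\mI)$ is similar to $\mathbf{S}^{1/2}(e^\mQ-\mI)\mathbf{S}^{1/2}\succ-\mI$. So the logarithm of the last determinant is at most $\tr\mathbf{S}(e^\mQ-\mI)$. For $\mP=-\beta\mH$ and $\mQ=-\beta\diag(\boldsymbol{\Delta})$, we have $\mathbf{S}=-f'(\mH)$, and thus
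\[
\tr f(\mH+\diag(\boldsymbol{\Delta}))-\tr f(\mH)\le-\sum_if'(\mH)_{i,i}\,\frac{e^{-\beta\Delta_i}-1}{\beta}.
\]
Replace $\mH$ by $\mH+t\mI$ and integrate over $t\ge0$. This turns $f$ into $F$ and $-f'$ into $f$. The claim follows from $sf(\mH)_{i,i}=\mu_ix_i$.
\end{proof}

The usual analysis of descent with noisy estimates only yields \eqref{equ_balanced} at most nodes, and the exceptions could cover a whole cluster. We remove them in phases. Each phase halves the total violation and slightly widens the tolerance. This schedule is similar in spirit to the one used for fair cuts in \cite{LNPS23}.

\begin{lemma}
\label{lem_balance}
A balanced $\vy$ can be computed w.h.p.\ in time $\tO(m+n)$.
\end{lemma}
\begin{proof}
Let $P=\lceil\log_2(2(N+sn)/\delta)\rceil$, $\eta=\delta/(16P)$ and $\sigma=\eta/\beta$. Then $1/\sigma$ is an integer, and we keep all $y_i$ in $\sigma\mathbb{Z}\cap[-1,1]$. At a point $\vy$, define the violations for a tolerance $\tau$ by
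\[
v_i(x,\tau)=(x-1-\tau)_+\mathbf{1}\{y_i<1\}+(1-\tau-x)_+\mathbf{1}\{y_i>-1\},\qquad
\Gamma_\tau(\vy)=\sum_i\mu_iv_i(x_i,\tau).
\]

A phase with tolerance $\tau\le\delta/2$ starts at a point $\vy^0$ and makes $16/\sigma$ steps. Each step computes estimates \eqref{equ_estimate} at the current point, sets $\hat v_i=v_i(\hat x_i,\tau+4\eta)$ and records $\widehat\Gamma=\sum_i\mu_i\hat v_i$. It then adds $\sigma\operatorname{sign}(\hat x_i-1)$ to every $y_i$ with $\hat v_i>0$. The phase returns the point $\vy^*$ with the smallest record. We claim that
\begin{equation}
\label{equ_halving}
\Gamma_{\tau+8\eta}(\vy^*)\le\tfrac12\Gamma_\tau(\vy^0).
\end{equation}

Consider the potential $\Psi(\vy)=\Phi(\vy)+\tau\sum_i\mu_i|y_i-y_i^0|$. By convexity of $\Phi$, every $\vy\in[-1,1]^n$ satisfies
\begin{equation}
\label{equ_budget}
\Psi(\vy)-\Psi(\vy^0)\ge\sum_i\mu_i\Big(\big(1-x_i(\vy^0)\big)(y_i-y_i^0)+\tau|y_i-y_i^0|\Big)\ge-2\Gamma_\tau(\vy^0).
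\end{equation}
By Lemma \ref{lem_major}, one step decreases $\Psi$ by at least $\sigma\sum_i\mu_i\gamma_i$, where the sum is over the nodes that move and $\gamma_i$ is as follows.
\begin{itemize}
\item If $y_i$ increases, then $\gamma_i=(1-\eta)x_i-1-\tau$. Here $\hat x_i=1+\tau+4\eta+\hat v_i$, so \eqref{equ_estimate} implies $x_i>1$ and $x_i\ge\hat x_i/(1+\eta)$. Hence $\gamma_i\ge(1-2\eta)\hat x_i-1-\tau\ge\hat v_i/2$.
\item If $y_i$ decreases, then $\gamma_i=1-\tau-(1+\eta)x_i$. Here $\hat x_i=1-\tau-4\eta-\hat v_i$, so \eqref{equ_estimate} implies $x_i<1$ and $x_i\le\hat x_i+\eta$. Hence $\gamma_i\ge1-\tau-\hat x_i-2\eta\ge\hat v_i$.
\end{itemize}
Every step thus decreases $\Psi$ by at least $\sigma\widehat\Gamma/2$. By \eqref{equ_budget}, the smallest of the $16/\sigma$ records is at most $\Gamma_\tau(\vy^0)/4$.

It remains to compare this record with the true violation. If $x_i=1+\tau+8\eta+v$ with $v>0$, then $\hat x_i\ge(1-\eta)x_i\ge1+\tau+4\eta+v/2$. If $x_i=1-\tau-8\eta-v$ with $v>0$, then $\hat x_i\le1-\tau-4\eta-v$. Therefore $v_i(x_i,\tau+8\eta)\le2\hat v_i$ for all $i$, and \eqref{equ_halving} follows.

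We start from $\vy=\mathbf{0}$. There, $f(\mH)\preceq\mI$ and so $\Gamma_0\le\sum_i\mu_i(1+x_i)\le N+sn$. After $P$ phases with tolerances $0,8\eta,16\eta,\ldots$, we have $\Gamma_{\delta/2}\le\delta/2$. Since $\mu_i\ge1$, this implies \eqref{equ_balanced} at every node. The total number of steps is $16P/\sigma=O(\log^3n)$.
\end{proof}

\subsection{From Vectors to Sets}
\label{sec_round}

By Lemma \ref{lem_compare}, each cluster is essentially a small ball of vectors. We cannot afford to search for these balls one by one. Instead, we hash the vectors with random hyperplanes \cite{Charikar02} and correct each hash bit with a cut, so that it becomes almost constant on every cluster. These cuts follow the flow-based improvement of \cite{AL08}. Their combination resembles the computation of isolating cuts \cite{LP20,LNPS23}.

Let $\theta=\lambda/16$, and let $r$ be a sufficiently large multiple of $\log n$. We write $\dist$ for the fraction of positions in which two strings in $\{\pm1\}^r$ differ. All capacities below become polynomially bounded integers after scaling. Given a balanced $\vy$, the algorithm proceeds as follows.

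\begin{enumerate}
\item \emph{Hashing.} Compute estimates \eqref{equ_estimate} with $\eta=1/4$, and let $\cV^+=\{i:\hat x_i\ge1/2\}$. Draw standard Gaussian vectors $\boldsymbol{\xi}_1,\ldots,\boldsymbol{\xi}_r$. Let $\va^{(i)}\in\{\pm1\}^r$ collect the signs of the computed values of $\ip{\boldsymbol{\xi}_t}{\w{i}}$.
\item \emph{Correction.} Start with $\cG_0=\cG$. In round $t=1,\ldots,r$, add terminals $+1$ and $-1$ to $\cG_{t-1}$, and join each node $i$ to the terminal $a^{(i)}_t$ with capacity $\theta\mu_i$. Compute a $2$-fair cut, and let $z^{(i)}_t$ be the terminal on the side of $i$. Obtain $\cG_t$ by deleting the cut edges from $\cG_{t-1}$. A \emph{cell} is a maximal set of nodes with the same string $\vz^{(i)}$.
\item \emph{Extraction.} Call $i$ a \emph{seed} if $i\in\cV^+$ and $\dist(\va^{(i)},\vz^{(i)})\le0.1$. Add a source and a sink to $\cG_r$. Join each seed to the source and each other node to the sink, with capacity $\theta\mu_i$. For each edge $\{i,j\}$ of $\cG$ between different cells, join both endpoints to the sink with capacity $A_{i,j}$. Compute a $2$-fair cut, and return the intersections of its source side with the cells.
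\end{enumerate}
These steps take time $\tO(m+n)$, and the returned sets are disjoint.

The set $\cV^+$ contains all nodes with $x_i\ge3/4$, and only nodes with $x_i\ge1/4$. For nodes with $x_i\ge1/4$, the error in Lemma \ref{lem_apply} changes no sign w.h.p. A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. By Hoeffding's inequality, w.h.p.
\begin{equation}
\label{equ_hash}
\big|\dist(\va^{(i)},\va^{(j)})-\angle(\w{i},\w{j})/\pi\big|\le0.001\qquad\text{for all }i,j\in\cV^+ .
\end{equation}
We condition on \eqref{equ_hash} and on the success of all subroutines. None of these events refers to a cluster. The rest of the argument is deterministic, so it holds for all $\cC$ simultaneously. We repeatedly use that $b/\theta\le16\delta^2\mu(\cC)$ by \eqref{equ_scale}.

{\bf Almost all of $\cC$ stays in one cell.} Let $\cC_0=\cC$. The cut of round $t$ splits $\cC_{t-1}$ into a heavier part $\cC_t$ and a lighter part $\cM_t$, with ties broken arbitrarily. In $\cG_{t-1}$, every edge that leaves $\cC_{t-1}$ ends outside $\cC$. So \eqref{equ_fair}, applied to $\cM_t$, gives
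\[
A(\cM_t,\cC_t)\le2A(\cM_t,\cV\setminus\cC)+2\theta\mu(\cM_t).
\]
The sets $\cM_1,\ldots,\cM_t$ partition $\cC\setminus\cC_t$, so each boundary edge of $\cC$ is charged only once. Summation yields
\[
A(\cC\setminus\cC_t,\cC_t)\le2b+2\theta\mu(\cC\setminus\cC_t).
\]
If $\mu(\cC_{t-1})\ge\mu(\cC)/2$, then $\mu(\cC_t)\ge\mu(\cC)/4$, and \eqref{equ_iso} gives $4\theta\mu(\cC\setminus\cC_t)\le3b+2\theta\mu(\cC\setminus\cC_t)$. By induction, for all $t\le r$,
\begin{equation}
\label{equ_cell}
\mu(\cC\setminus\cC_t)\le\frac{3b}{2\theta}\le0.01\,\mu(\cC)\qquad\text{and}\qquad A(\cC\setminus\cC_t,\cC_t)\le5b .
\end{equation}
Let $\cZ$ be the cell with $\cZ\cap\cC=\cC_r$, and let $\vz^*$ be its string. Let $\cS$ be the set of seeds in $\cZ$, and let $\cT\subseteq\cZ$ be the returned set. Note that $|\partial\cC_r|\le6b$.

{\bf The seeds approximate $\cC$.} Let $\cC^\circ$ consist of those $i\in\cC$ for which the bracket in \eqref{equ_inside} is at most $600\delta$. By Markov's inequality, $\mu(\cC\setminus\cC^\circ)\le0.01\mu(\cC)$. Nodes in $\cC^\circ$ have $x_i\ge3/4$, so they belong to $\cV^+$. For $i,j\in\cC^\circ$,
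\[
\angle(\w{i},\w{j})/\pi\le\norm{\w{i}-\w{j}}\le2\sqrt{600\delta}\le0.001 .
\]
Let $\va^*$ be the hash string of some node of $\cC^\circ$. By \eqref{equ_hash}, $\dist(\va^{(i)},\va^*)\le0.002$ for all $i\in\cC^\circ$.

Call round $t$ \emph{good} if the nodes $i\in\cC^\circ$ with $a^{(i)}_t\ne a^*_t$ weigh at most $0.04\mu(\cC)$. By Markov's inequality, at least $95\%$ of the rounds are good. In a good round, the nodes of $\cC$ that are joined to the terminal $-a^*_t$ weigh at most $0.05\mu(\cC)$. If $z^*_t\ne a^*_t$ in such a round, then \eqref{equ_cell} and \eqref{equ_fair}, applied to $\cC_t$, would give
\[
0.94\,\theta\mu(\cC)\le2\big(b+0.05\,\theta\mu(\cC)\big),
\]
which is false. Hence $\dist(\vz^*,\va^*)\le0.05$. It follows that $\cC^\circ\cap\cZ\subseteq\cS$, and so
\begin{equation}
\label{equ_seed_in}
\mu(\cC_r\setminus\cS)\le0.01\,\mu(\cC).
\end{equation}

Conversely, let $j\in\cS$ and $i\in\cC^\circ$. Then $\dist(\va^{(i)},\va^{(j)})\le0.002+0.05+0.1$, so \eqref{equ_hash} shows that $\angle(\w{i},\w{j})\le\pi/4$. Therefore $\ip{\w{i}}{\w{j}}^2\ge\frac34\cdot\frac14\cdot\frac12=\frac3{32}$. By \eqref{equ_outside} and \eqref{equ_scale}, we have $\frac3{32}\cdot0.99\,\mu(\cS\setminus\cC)\le8b/(\delta\lambda)$, and thus
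\begin{equation}
\label{equ_seed_out}
\theta\mu(\cS\setminus\cC)\le6b/\delta .
\end{equation}

{\bf The last cut adds little to $\cC$.} Apply \eqref{equ_fair} to the set $\cT\setminus\cC$ in the network of step 3. This gives
\[
A(\cT\setminus\cC,\cV\setminus\cT)+\theta\mu\big(\cT\setminus(\cC\cup\cS)\big)\le2b+2\theta\mu(\cS\setminus\cC).
\]
Adding $\theta\mu(\cS\setminus\cC)$ to both sides and using \eqref{equ_seed_out}, we obtain
\begin{equation}
\label{equ_extra}
A(\cT\setminus\cC,\cV\setminus\cT)+\theta\mu(\cT\setminus\cC)\le19b/\delta .
\end{equation}

{\bf The last cut misses little of $\cC$.} The set $\cM=\cC_r\setminus\cT$ lies on the sink side. Every edge of $\cG$ from $\cM$ to $\cV\setminus(\cT\cup\cM)$ leaves $\cC_r$. So \eqref{equ_fair} gives
\begin{equation}
\label{equ_missing}
A(\cM,\cT)+\theta\mu(\cM\cap\cS)\le12b+2\theta\mu(\cM\setminus\cS).
\end{equation}
Together with \eqref{equ_seed_in} and \eqref{equ_cell}, this first shows that $\mu(\cC\setminus\cT)\le0.04\mu(\cC)+12b/\theta\le\mu(\cC)/2$. Hence \eqref{equ_iso} applies to $\cC\setminus\cT$. Since $\cC\cap\cT\subseteq\cC_r$, a second use of \eqref{equ_missing} and \eqref{equ_cell} yields
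\[
4\theta\mu(\cC\setminus\cT)-b\le A(\cC\setminus\cT,\cC\cap\cT)\le A(\cM,\cT)+5b\le17b+2\theta\mu(\cC\setminus\cT).
\]
Therefore $\theta\mu(\cC\setminus\cT)\le9b$ and $A(\cC\setminus\cT,\cC\cap\cT)\le35b$.

An edge that leaves $\cT$ either starts in $\cT\setminus\cC$, or joins $\cC\cap\cT$ to $\cC\setminus\cT$, or leaves $\cC$. With \eqref{equ_extra}, we conclude that
\[
|\partial\cT|\le19b/\delta+36b\le20b/\delta\qquad\text{and}\qquad\mu(\cT\triangle\cC)\le\frac{20b}{\delta\theta}=\frac{320\,b}{\delta\lambda}.
\]
Rounding $\lambda$ down cost a factor of at most two. So \eqref{equ_guarantee} holds with $K=640/\delta$, and $Kc=320\delta\le1/2$. \hfill$\square$

\section{Proof of Corollary \ref{cor_ug}}
\label{sec_proof_ug}

We apply Theorem \ref{thm_main} to the label-extended graph. It has a node $(i,a)$ of weight $d_i$ for each $i\in\cV$ and each label $a$. For each $\{i,j\}\in\cE$ and each $a$, it has an edge of weight $A_{i,j}$ between $(i,a)$ and $(j,\pi_{i,j}(a))$.

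Let $\kappa$ be the promised labelling, which violates edges of total weight $\nu=\epsilon\vol(\cV)/2$. The set $\cC=\{(i,\kappa_i):i\in\cV\}$ has weight $\vol(\cV)$ and boundary $2\nu$. It induces a copy of $\cG$ without the violated edges. For vectors of norm at most one, these edges contribute at most $4\nu$ to the total variation. Hence $\cC$ is a $(\lambda,4\nu)$-cluster, and $\epsilon\le c\lambda/2$ is condition \eqref{equ_gap}. So some listed set $\cT$ satisfies $|\partial\cT|\le4K\nu$ and $\mu(\cT\triangle\cC)\le\vol(\cV)/2$.

Let $\cT_i=\{a:(i,a)\in\cT\}$ and $\cB=\{i:\cT_i\ne\{\kappa_i\}\}$. Then $\vol(\cB)\le\vol(\cV)/2$. Consider an edge between $i\in\cB$ and $j\notin\cB$. Either $\kappa$ violates it, or $\pi_{i,j}(\cT_i)\ne\cT_j$, in which case one of its copies leaves $\cT$. Thus $|\partial\cB|\le(4K+1)\nu$, and so $\vol(\cB)\le(4K+1)\nu/\phi$.

Each listed set defines a partial labelling, on those nodes for which it contains exactly one label. The partial labelling of $\cT$ agrees with $\kappa$ outside $\cB$. It therefore satisfies all edges except for a total weight of at most $\nu+\vol(\cB)=O(\nu/\phi)$. We evaluate each partial labelling by scanning the edges incident to its set, which takes time $O(mk)$ per family. Any completion of the best one has the claimed quality. \hfill$\square$

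\end{document}
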